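\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Loc}{\mathcal{O}}
\newcommand{\crv}{\mathcal{C}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\flop}{\operatorname{flop}}
\newcommand{\peval}{\operatorname{peval}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Which Rewrite Rules Preserve Fair-Satisfiability?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown's \emph{fair-satisfiability} is a decidable semantics for
quantified real formulas with division. This paper asks which rewrite
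rules a solver may use under it. For formulas in which every atom is
defined somewhere, we show that it is decidable whether one given
formula can replace another in all contexts, and that the safe
propositional laws are exactly those of De Morgan algebras. Our main
result concerns rules whose variables stand for terms: their soundness
is undecidable, indeed $\Pi^0_1$-complete, already for quantifier-free
rules with two denominators. This holds whether or not the substituted
terms may contain divisions. When they may not, the number two is
optimal. When they may, the proof rests on a twisted elliptic curve that
gains no points under any unirational extension of its base.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A solver rarely works on the formula it was given. It first simplifies,
usually by matching subformulas against a library of rewrite rules.
Suppose the solver handles division by the \emph{fair-SAT} semantics of
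Brown \cite{Brown}, and someone proposes a new rule for the library. Can
we check that the rule is safe? Fair-SAT reduces to elementary real
algebra, so one expects the check to be a single call to a quantifier
elimination program. We show that there is no algorithm for it.

More precisely, call a quantifier-free rule \emph{sound} if every
instance of it preserves fair-SAT in every context. Formulas with an atom
that is defined nowhere, like $1/(x-x)=0$, are excluded throughout. The
table shows what we prove about deciding soundness, according to the
number of distinct denominators in the rule.
\begin{center}
\begin{tabular}{l|ccc}
variables stand for & no denominator & one denominator & two or more\\
\hline
division-free terms & decidable & decidable & $\Pi^0_1$-complete\\
arbitrary terms & decidable & not settled here & $\Pi^0_1$-complete
\end{tabular}
\end{center}

We begin with earlier work and an example that shows where the trouble
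comes from. Section~\ref{sec:replace} gives the definitions and states
the results, including several classes of rewritings that \emph{can} be
checked. Section~\ref{sec:encode} turns Diophantine equations into
rules. The positive results are proved in Section~\ref{sec:positive},
and the main encoding is proved correct in Section~\ref{sec:correct}.

\subsection{Rewriting with division --- what is known}
If $x/0$ is defined to be $0$, or is left uninterpreted as in SMT-LIB,
then division is a function and logical equivalence survives
substitution. So a quantifier-free rule can be checked once and for all
by Tarski's procedure \cite{Tarski}, after Ackermann's elimination of the
function symbol in the second case. This is so even though the SMT-LIB
theory with quantifiers is undecidable \cite{Brown,Jovanovic}. Calculi in
which division is a partial function have also been developed; see
Bergstra and Ponse \cite{BP}.

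Fair-SAT differs from these in that the truth value of an undefined atom
depends on the quantifiers above it. Roughly, the atom counts against the
quantifier whose choice made division by zero inevitable. Brown
\cite[Section 4]{Brown} shows that negations may be pushed inward and
quantifiers pulled outward. He also gives examples of rewritings that
fail, such as inserting the conjunct $1/x=1/x$. To my knowledge, where
the boundary lies has not been studied.

\subsection{Why checking a rule once is not enough}
\label{sec:example}
Let $p(x,y)$ be a polynomial vanishing at the origin, and consider the
rule
\[
\frac1p=0\ \wedge\ \frac1{x^2+y^2}=0
\quad\longrightarrow\quad \frac1{x^2+y^2}=0 .
\]
Both atoms are false wherever they are defined, so the two sides can
differ only at the origin. Take $p=y^2-x^3$. Neither denominator vanishes
on a whole coordinate axis. So at the origin both atoms count against
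whichever of $x,y$ is quantified last, and the right side can replace the
left in any formula.

Now let the rule match with $t^2$ for $x$ and $t^3+s$ for $y$. The first
denominator becomes $s(2t^3+s)$, which the choice $s=0$ already
nullifies. The second needs $t=0$ as well. Placed in the context
\[
\exists s\,[\,s=0\wedge\forall t\,[\,t\neq0\vee\Box\,]\,],
\]
the right side gives a fair-SAT formula and the left side does not.

For $p=y^2-x^3-x$, on the other hand, no polynomial substitution can
separate the two atoms, because it would give a non-constant polynomial
map into an elliptic curve. Whether the rule is safe depends on whether
the curve $p=0$ can be parametrized.

\subsection{Why existing undecidability results do not settle the question}
Denef \cite{Denef} used Pell equations to prove Hilbert's tenth problem
unsolvable over $\R[t]$. Pheidas and Zahidi \cite{PZ} showed that $t$
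need not be available as a coefficient, provided one can demand that a
solution be non-constant; see also Kanel-Belov and Chilikov \cite{KBC} on
embedding affine spaces in varieties. For division-free terms, our
contribution is the passage from rules to parametrizations. The
Diophantine argument is theirs.

Terms with divisions lead to \emph{rational} parametrizations. Hilbert's
tenth problem is unsolvable over $\R(t)$ \cite{Denef}, over
$\C(t_1,t_2)$ \cite{KR}, and over real function fields \cite{MB}. But
those equations have specific transcendental coefficients, chosen so that
certain twisted elliptic curves have rank one. A rule cannot have such
coefficients. Anything may be substituted for its variables, and the rank
can then go up. Geometrically, the known results concern rational
\emph{sections} of a fibration \cite[Section 12]{Poonen}, while we must
control all of its unirational \emph{multisections}. (For parameter-free
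problems in positive characteristic, see \cite{Tyrrell}.)

Theorem~\ref{thm:param} supplies a parameter-free statement of the kind
we need, which I believe is new. It keeps Denef's idea of reading an
integer off a self-twisted elliptic curve. To exclude unwanted points it
uses traces of holomorphic forms, as Mumford \cite{Mumford} and Griffiths
\cite{Griffiths} did, together with a computation in the style of
classical web geometry \cite{BB}.

\section{When can one formula replace another?}
\label{sec:replace}
Terms are built from variables and real algebraic constants with
$+,-,\cdot$ and $/$. Formulas are built from (in)equalities with
$\wedge,\vee,\neg,\exists,\forall$, and bound variables are standardized
apart. A term or atom is \emph{defined} at a point if evaluating it
there, without any simplification, never divides by zero. The set of such
points is its \emph{domain}. A formula is \emph{proper} if each of its
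atoms has a non-empty domain. We identify variable-free terms and atoms
with their values.

For each term one can compute polynomials $N,\Delta$ such that the domain
is $\{\Delta\neq0\}$ and the value is $N/\Delta$. For a quotient of two
terms, take $N=N_1\Delta_2^2$ and $\Delta=\Delta_1\Delta_2N_2$. In
particular, properness is decidable. Also, if finitely many terms are
each defined somewhere on an affine subspace, then all of them are
defined on a common Zariski-dense open subset of it.

\subsection{Levels and values}
We recall the definition from \cite[Section 2.2]{Brown}. The
\emph{positive form} of a formula is obtained by pushing negations
inward, absorbing them into relation symbols. The partial evaluation
$\peval(G,x,\alpha)$ substitutes $\alpha$ for $x$, and puts a fresh
propositional variable $U_i$ in place of each atom that is then defined
nowhere. The formula $\flop(G)$ is the positive form of $\neg G$ with the
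letters $U$ and $V$ exchanged. For closed positive formulas, fair-SAT is
defined as follows.
\begin{enumerate}
\item A purely propositional $F$ is fair-SAT if and only if
  $\forall\vec U\,\exists\vec V\,[F]$ holds.
\item Other conjunctions and disjunctions are decided componentwise.
\item $\exists x[G]$ is fair-SAT if and only if $\peval(G,x,\alpha)$ is
  fair-SAT for some $\alpha\in\R$.
\item $\forall x[G]$ is fair-SAT if and only if $\exists x[\flop(G)]$ is
  not.
\end{enumerate}
Any closed formula is fair-SAT if and only if its positive form is
\cite[Section 4.2]{Brown}.

To discuss rewriting we need a meaning for subformulas. The following
definition is modeled on the specification of Brown's translation
algorithm \cite[Section 3.1]{Brown}.

\begin{definition}[level and value]
A \emph{prefix} is a sequence $Q=(Q_1t_1,\ldots,Q_mt_m)$ of quantifiers
on distinct variables. Exchanging $\exists$ and $\forall$ gives
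$\overline Q$. For $\alpha\in\R^m$ put
\[
\Pi_j=\{\beta\in\R^m:\beta_1=\alpha_1,\ldots,\beta_j=\alpha_j\},
\qquad\text{so that}\quad
\R^m=\Pi_0\supset\cdots\supset\Pi_m=\{\alpha\}.
\]
The \emph{level} of a term or atom in $t_1,\ldots,t_m$ with non-empty
domain is the least $j$ such that it is defined nowhere on $\Pi_j$. The
level is $\infty$ if it is defined at $\alpha$.

If the atom $A$ is defined at $\alpha$, then $\val_Q(A,\alpha)$ is its
ordinary truth value. If it has finite level $\ell$, then
$\val_Q(A,\alpha)$ is true exactly when $Q_\ell=\forall$. We extend
$\val_Q$ to proper formulas with free variables in $Q$ by letting it
commute with $\wedge$ and $\vee$, and setting
\[
\val_Q(\neg F,\alpha)=\neg\val_{\overline Q}(F,\alpha),\qquad
\val_Q(\exists y[F],\alpha)=
\exists\beta\,\val_{Q,\exists y}(F,(\alpha,\beta)),
\]
and likewise for $\forall$.
\end{definition}

The level depends only on the domain, and shrinking the domain cannot
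raise it.

\begin{example}
\label{ex:four}
Let $Q=(\exists s,\forall t)$ and $\alpha=(0,0)$. The atom $1/s=0$ has
level 1, and both it and its negation have the value false. The atom
$1/t=0$ has level 2, and both it and its negation have the value true.
\end{example}

\begin{lemma}
\label{lem:val}
A closed proper formula is fair-SAT if and only if its value under the
empty prefix is true.
\end{lemma}

This lemma and Theorems~\ref{thm:context}--\ref{thm:decidable} are proved
in Section~\ref{sec:positive}.

\subsection{Interchangeable formulas}
\begin{definition}
A \emph{context} $C[\Box]$ is a proper formula with one hole. Proper
formulas $F$ and $G$ are \emph{interchangeable} if, for every context
that makes both $C[F]$ and $C[G]$ closed, either both are fair-SAT or
neither is.
\end{definition}

\begin{theorem}
\label{thm:context}
Proper formulas $F$ and $G$ are interchangeable if and only if
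$\val_Q(F,\alpha)=\val_Q(G,\alpha)$ for every prefix $Q$ containing their
free variables and every $\alpha$. This condition is decidable.
\end{theorem}

Recall that a \emph{De Morgan algebra} is a bounded distributive lattice
with an involution $\neg$ that obeys De Morgan's laws.

\begin{theorem}
\label{thm:demorgan}
Let $P$ and $P'$ be propositional formulas in $\wedge,\vee,\neg$. They
become interchangeable under every substitution of proper formulas for
their letters if and only if $P=P'$ is an identity of De Morgan algebras.
\end{theorem}

So the propositional logic of fair-SAT is Belnap's four-valued logic
\cite{Belnap}. A solver may freely distribute, absorb, and convert to
conjunctive or disjunctive normal form. It may not in general shorten
$(F\wedge\neg F)\vee G\vee\neg G$ to $G\vee\neg G$, although Kleene's
three-valued logic allows that.

\subsection{Sound rules}
\begin{definition}
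A \emph{rule} $F\longrightarrow G$ is a pair of proper quantifier-free
formulas. Its \emph{denominators} are the distinct terms that occur in it
as the second argument of a division. The rule is \emph{sound} if
$F\sigma$ and $G\sigma$ are interchangeable for every substitution
$\sigma$ of terms for variables that leaves both proper. It is
\emph{polynomially sound} if this holds for every such substitution of
division-free terms.
\end{definition}

\begin{theorem}
\label{thm:decidable}
The following cases are decidable.
\begin{enumerate}
\item[(a)] A rule whose sides are atoms is polynomially sound if and only
  if the atoms have the same domain and the same truth values on it. It
  is sound if and only if, in addition, the same variables occur in both.
\item[(b)] A rule with at most one denominator is polynomially sound if
  and only if its sides are interchangeable.
\item[(c)] A rule in $x_1,\ldots,x_n$ with no denominator is sound if and
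  only if its sides are interchangeable under the $(n+1)^n$ substitutions
  that send each $x_i$ to itself or to one of $1/t_1,\ldots,1/t_n$, where
  the $t_j$ are new variables.
\end{enumerate}
\end{theorem}

Here is the main result.

\begin{theorem}
\label{thm:main}
Soundness and polynomial soundness of rules are both $\Pi^0_1$-complete.
They remain so for rules with two denominators and rational constants. In
particular, no calculus with a recursively enumerable set of theorems
derives exactly the sound rules, or exactly the polynomially sound rules.
\end{theorem}

Membership in $\Pi^0_1$ follows from Theorem~\ref{thm:context}, since we
can enumerate the substitutions and test each one. For hardness we use
the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}: the set of
integer polynomials having an integer zero is $\Sigma^0_1$-complete.
Theorems~\ref{thm:pell} and~\ref{thm:encode} below give the two
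reductions.

\section{Turning a Diophantine equation into a rule}
\label{sec:encode}
Fix $D\in\Z[n_1,\ldots,n_k]$. Both reductions exploit what we saw in
Section~\ref{sec:example}. If two undefined atoms have different values,
they have different levels. The substitution then maps some subspace
$\Pi_j$ into the zero set of one denominator but not into that of the
other.

\subsection{Division-free terms}
We include a proof of the following known fact \cite{Denef,PZ}.

\begin{lemma}
\label{lem:pell}
Let $T,X,Y\in\R[t]$ satisfy $X^2-(T^2-1)Y^2=1$, with $T$ non-constant and
$T(0)=1$. Then $Y(0)\in\Z$.
\end{lemma}
\begin{proof}
We use induction on $\deg Y$, the case $Y=0$ being clear. If $Y\neq0$,
then $X$ and $TY$ have the same leading term, after changing the sign of
$X$ if necessary. The pair $X'=TX-(T^2-1)Y$, $Y'=TY-X$ is again a
solution. Since $Y'(TY+X)=Y^2-1$, either $Y'=0$ or $\deg Y'<\deg Y$.
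Finally $X(0)=\pm1$, so $Y(0)=Y'(0)\pm1$.
\end{proof}

With variables $e,T,X_1,Y_1,\ldots,X_k,Y_k$, put
\[
p=e^2+\sum_{i=1}^k\bigl(X_i^2-(T^2-1)Y_i^2-1\bigr)^2,
\qquad q=p+(T-1)^2 .
\]

\begin{theorem}
\label{thm:pell}
The rule
\[
D(Y_1,\ldots,Y_k)=0\wedge 1/p=0\wedge 1/q=0
\quad\longrightarrow\quad
D(Y_1,\ldots,Y_k)=0\wedge 1/q=0
\]
is polynomially sound if and only if $D$ has no integer zero.
\end{theorem}
\begin{proof}
Suppose the sides of a polynomial instance have different values at some
$Q,\alpha$. Then $D(Y(\alpha))=0$, the atom $1/q=0$ is true, and the atom
$1/p=0$ is false. The true atom must be undefined, so $q(\alpha)=0$.
Hence $p(\alpha)=0$ and $T(\alpha)=1$. Since $0\le p\le q$, the levels of
the two atoms satisfy $\ell_p\le\ell_q$. Since their values differ,
$\ell_p<\ell_q$. So on $\Pi_{\ell_p}$ the Pell equations hold
identically, while $T$ is not identically 1. Restrict to a line through
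$\alpha$ in $\Pi_{\ell_p}$ on which $T$ is non-constant. By
Lemma~\ref{lem:pell}, $Y(\alpha)$ is an integer zero of $D$.

Conversely, let $D(n)=0$ with $n\in\Z^k$. Substitute $s$ for $e$ and $t$
for $T$, and define $X_i,Y_i\in\Z[t]$ by
$X_i+Y_i\sqrt{t^2-1}=(t+\sqrt{t^2-1})^{n_i}$. Then $Y_i(1)=n_i$,
$p=s^2$ and $q=s^2+(t-1)^2$. Under $(\exists s,\forall t)$ at $(0,1)$,
the left side is false and the right side is true.
\end{proof}

This rule is of no use once divisions may be substituted. The Pell conic
has rational solutions with $Y=2r/(1-(T^2-1)r^2)$ for every constant $r$,
so the value of $Y$ at $T=1$ can be anything.

\subsection{Arbitrary terms}
We replace the conic by the elliptic curve $v^2=1-u^4$. Multiplication by
an odd integer $\lambda$ on this curve gives rational functions
$S(x),Y(x)$ with
\begin{equation}
\label{eq:twist}
1-S^4=(1-x^4)Y^2,\qquad S=\lambda x+\cdots .
\end{equation}
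If $x$ were a variable of the rule, a clever substitution for it could
create further solutions. So $x$ will not be a variable. It will be a
root of
\[
g(X)=X^4-(aX+b)^3-(aX+b),
\]
that is, a coordinate of a point where the line $y=ax+b$ meets the
quartic curve $x^4=y^3+y$. We will see that as long as $a$ and $b$ stay
algebraically independent, no substitution creates any new solution. The
rule enforces that independence through three different levels.

To read off $\lambda$ we use a Taylor polynomial. Let
$\theta(X)=\int_0^X(1-\xi^4)^{-1/2}\,d\xi\in\Rat[[X]]$, and let
$\theta^{-1}$ be its compositional inverse. Let
$s(\lambda,X)\in\Rat[\lambda,X]$ consist of the terms of
$\theta^{-1}(\lambda\,\theta(X))$ of degree at most 21 in $X$.

\medskip
\begin{algorithm}[H]
\caption{encode$(D)$}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$D\in\Z[n_1,\ldots,n_k]$}
\Output{a rule with two denominators that is sound if and only if $D$ has
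  no integer zero}
start with an empty list $\mathcal E$\;
\For{$i$ from $1$ to $k$}{
  introduce variables $\lambda_i,\mu_i,j_i$, and eight more as the
  coefficients of polynomials $Y_i(X),Z_i(X)$ of degree at most 3\;
  add $\mu_i^2-1-\lambda_i^4$ and $\prod_{\nu=0}^5(j_i-\nu)$ to
  $\mathcal E$\;
  divide $1-\bigl(s(\lambda_i,X)+X^{22}Z_i\bigr)^4-(1-X^4)Y_i^2$ by the
  monic polynomial $g(X)$, and add the four coefficients of the remainder
  to $\mathcal E$\;
}
add $D(3\lambda_1+j_1,\ldots,3\lambda_k+j_k)$ to $\mathcal E$\;
let $\Phi(a,b,z)$ be the sum of the squares of the members of
$\mathcal E$, where $z$ lists the $11k$ new variables; write it as a
division-free term in which all of $a,b,z$ occur\;
with new variables $c,e$, let $p=e^2+\Phi+(bc-1)^2$, \ $q=p+a^2$, \
$h=e^2+\Phi+a^2+b^2$\;
let $\Gamma[H]$ stand for $h\neq0\vee(h=0\wedge H)$\;
return \ $\Gamma[\,1/p=0\wedge1/q=0\wedge c\neq c\,]\ \longrightarrow\
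\Gamma[\,1/p=0\wedge c\neq c\,]$\;
\end{algorithm}
\medskip

Let $\Loc_m\subset\R(t_1,\ldots,t_m)$ be the ring of rational functions
that are regular at the origin. The essential property of $\Phi$ does not
mention fair-SAT.

\begin{theorem}
\label{thm:param}
For the polynomial $\Phi$ built by encode$(D)$, the following are
equivalent.
\begin{enumerate}
\item[(i)] $D$ has an integer zero.
\item[(ii)] $\Phi(t_1,t_2,z)=0$ has a solution $z$ in $\Loc_2$ with real
  algebraic coefficients.
\item[(iii)] For some $m$, $\Phi(a,b,z)=0$ has a solution in $\Loc_m$ in
  which $a$ and $b$ vanish at the origin and are algebraically
  independent over $\R$.
\end{enumerate}
Consequently no algorithm decides (iii) for arbitrary
$\Phi\in\Rat[a,b,z]$.
\end{theorem}

\begin{theorem}
\label{thm:encode}
The rule encode$(D)$ is sound if and only if $D$ has no integer zero.
\end{theorem}

Both theorems are proved in Section~\ref{sec:correct}.

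\section{Proving the positive results}
\label{sec:positive}

\begin{proof}[Proof of Lemma~\ref{lem:val}]
Let $\overline A$ be the atom $A$ with the complementary relation symbol.
The two have the same level, so
$\val_Q(\overline A,\alpha)=\neg\val_{\overline Q}(A,\alpha)$. It follows
by induction that a formula has the same values as its positive form. So
we work with positive formulas. We allow arbitrary real constants, and
propositional variables that each occur once. Give the literals
$U_i,\neg U_i$ the value false and $V_i,\neg V_i$ the value true. Then
\[
\val_Q(\flop(G),\alpha)=\neg\val_{\overline Q}(G,\alpha),\qquad
\val_Q(\peval(G,x,\beta),\alpha)=\val_{\exists x,Q}(G,(\beta,\alpha)).
\]
It suffices to check these on literals, where the first is immediate. For
the second, the atoms that $\peval$ turns into some $U_i$ are those of
level 1, and these are false under $(\exists x,Q)$. Every other atom
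stays proper and keeps its value.

Now use induction on the number of quantifiers, and then on length. A
purely propositional formula is monotone in its literals, whose variables
are distinct. So $\forall\vec U\,\exists\vec V$ is decided by making the
$U$-literals false and the $V$-literals true. Conjunctions and
disjunctions are immediate. The second identity reduces $\exists x[G]$ to
formulas with fewer quantifiers, and the first reduces the universal case
to the existential one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:context}]
If $F$ and $G$ have the same values under all prefixes, then so do $C[F]$
and $C[G]$, by induction on $C$. Lemma~\ref{lem:val} makes them
interchangeable.

The statement that an atom is defined nowhere on $\Pi_j$ is a first-order
condition on $\alpha$ in real algebra. So from $F$ and $Q$ we can compute
a division-free formula defining $\val_Q(F,\cdot)$, and likewise for $G$.
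If the two differ somewhere, they therefore differ at a point $\alpha$
with algebraic coordinates. Put $C_m=\Box$, and let $C_{j-1}$ be
\[
\exists t_j[\,t_j=\alpha_j\wedge C_j\,]\qquad\text{or}\qquad
\forall t_j[\,t_j\neq\alpha_j\vee C_j\,]
\]
according to $Q_j$. The values of $C_0[F]$ and $C_0[G]$ are
$\val_Q(F,\alpha)$ and $\val_Q(G,\alpha)$, so $F$ and $G$ are not
interchangeable.

If $t_j$ does not occur in an atom, then $j$ is not its level. Deleting
$t_j$ from $Q$ and $\alpha$ does not change the variable at which the
level is reached. So only the $2^nn!$ prefixes on the $n$ free variables
of $F$ and $G$ need testing, and Tarski's procedure tests each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:demorgan}]
Give $\{0,1\}^2$ componentwise $\wedge,\vee$ and the negation
$\neg(u,v)=(1-v,1-u)$. An identity holds in all De Morgan algebras if and
only if it holds in this one \cite{Kalman}. For fixed $Q$ and $\alpha$,
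the map
\[
F\mapsto\bigl(\val_Q(F,\alpha),\val_{\overline Q}(F,\alpha)\bigr)
\]
respects the three operations. So by Theorem~\ref{thm:context}, every
instance of an identity is an interchangeable pair. Conversely, for the
$Q$ and $\alpha$ of Example~\ref{ex:four}, the atoms $s=0$, $s\neq0$,
$1/s=0$ and $1/t=0$ map to the four elements. Any assignment that refutes
$P=P'$ thus gives an instance that is not interchangeable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decidable}]
We may assume that both sides are in positive form.

(a) An atom is undefined at a point exactly when its values there under
the all-$\exists$ and all-$\forall$ prefixes differ. So two atoms are
interchangeable if and only if they have the same domain and agree on it.
Substituting polynomials preserves this condition. So does substituting
arbitrary terms, if the same variables occur in both atoms. If $x$ occurs
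in only one, substituting $x+0/t$ for $x$, with $t$ new, makes the
domains differ.

(b) Necessity is clear. For sufficiency, take a polynomial instance
$\sigma$, a prefix $Q$ and a point $\alpha$. All atoms with a division
have the same denominator, so their instances have the same level. If the
level is finite, they share one value. Let $Q'$ be an all-$\forall$
prefix on the variables of the rule if that value is true, and an
all-$\exists$ prefix in every other case. Then
$\val_Q(A\sigma,\alpha)=\val_{Q'}(A,\sigma(\alpha))$ for every atom $A$
of the rule, and hence for both sides.

(c) Necessity is again clear. The domain of $A\sigma$ is the intersection
of the domains of the $\sigma(x_i)$ with $x_i$ in $A$, so its level is
the minimum of their levels. The values of the two sides therefore depend
only on three things: the values of those $\sigma(x_i)$ that are defined
at $\alpha$, the relative order of the levels of the others, and the
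quantifiers at those levels. Any such data is reproduced by one of the
listed substitutions, under a suitable prefix, at a point with
$t_1=\cdots=t_n=0$.
\end{proof}

\section{Correctness of the encoding}
\label{sec:correct}
In Sections~\ref{sec:trace} and~\ref{sec:rigid}, let
$L=\C(t_1,\ldots,t_m)$, and let $a,b\in L$ be algebraically independent
over $\C$. Differentials are taken over $\C$. Recall that in
characteristic zero, two functions $f_1,f_2$ are algebraically dependent
if and only if $df_1\wedge df_2=0$.

\subsection{Traces, and three curves}
\label{sec:trace}
Let $M$ be a finite extension of $L$. An $r$-form over $M$ is an
$M$-linear combination of the $dt_{i_1}\wedge\cdots\wedge dt_{i_r}$, and
$\Tr_{M/L}$ acts on its coefficients. The trace pairing is
non-degenerate. So if $\Tr(f\eta)=0$ for all $f$ in a set that spans $M$
over $L$, then $\eta=0$. The next lemma is classical
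\cite{Mumford,Griffiths}.

\begin{lemma}
\label{lem:trace}
Let $\eta$ be the pull-back, along an $M$-point, of a regular $r$-form on
a smooth projective complex variety, with $r\ge1$. Then
$\Tr_{M/L}\eta=0$.
\end{lemma}
\begin{proof}
Choose a smooth projective model of $M$ with morphisms to the variety and
to $\mathbb P^m$. Then $\eta$ is regular on the model. Away from a subset
of $\mathbb P^m$ of codimension two, the second morphism is finite and
locally has the form $(u_1,u_2,\ldots)\mapsto(u_1^n,u_2,\ldots)$. Summing
a holomorphic form over the sheets of such a map gives a holomorphic
form. So $\Tr\eta$ is regular outside codimension two, and hence on all
of $\mathbb P^m$, which has no non-zero regular $r$-form.
\end{proof}

Let $\crv$ be the smooth projective quartic $x^4=y^3+y$, of genus 3. It
has one point at infinity, where $x$ has a pole of order 3. The form
\[
\omega=\frac{dx}{3y^2+1}=\frac{dy}{4x^3}
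\]
has a zero of order 4 there, and no other zeros or poles. The regular
1-forms on $\crv$ are spanned by $\omega,x\omega,y\omega$.

Let $\widetilde\crv$ be the smooth double cover of $\crv$ given by
$v^2=1-x^4$. The function $1-x^4$ has twelve simple zeros on $\crv$, and
these are the branch points. Above them, both $\omega$ and $v$ have
simple zeros. At each of the two points above infinity, $x^j\omega/v$ has
order $4-3j+6$. Hence
\begin{equation}
\label{eq:forms}
x^j\omega/v\ \text{ is regular on }\widetilde\crv\text{ for }0\le j\le3 .
\end{equation}
Taking $j=0$ also shows that a non-zero regular 1-form on
$\widetilde\crv$ has exactly 20 zeros, counted with multiplicity.

Finally, let $E$ be the smooth projective model of $v^2=1-u^4$, with its
regular form $\omega_E=du/v$. The map $\pi=(x,v):\widetilde\crv\to E$ has
degree 3.

\subsection{Substitution creates no new solutions}
\label{sec:rigid}
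Let $x$ be a root of $g$ in an algebraic closure of $L$, and put
\[
y=ax+b,\qquad L'=L(x),\qquad K=\C(x,y)\subset L' .
\]
If $x$ were constant then $y$ would be too, and $y=ax+b$ would be a
relation between $a$ and $b$. So $K$ is the function field of $\crv$.
Differentiating $g(x)=0$ gives
\begin{equation}
\label{eq:omega}
g'(x)\,\omega=x\,da+db\neq0 .
\end{equation}

\begin{lemma}
\label{lem:closed}
The polynomial $g$ is irreducible over $L$, and $K$ is algebraically
closed in $L'$.
\end{lemma}
\begin{proof}
If $g$ were reducible, we could choose the root $x$ so that $1$ and $x$
span $L'$ over $L$. Lemma~\ref{lem:trace} gives
$\Tr\omega=\Tr(x\omega)=0$. So $\omega=0$, contradicting
\eqref{eq:omega}. Thus $1,x,x^2,x^3$ is a basis of $L'$ over $L$.

Let $K'\subset L'$ be a finite extension of $K$. Let $\varphi\,\omega$,
with $\varphi\in K'$, be a regular form on the smooth projective curve
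with function field $K'$. Write $\varphi=c_0+c_1x+c_2x^2+c_3x^3$ with
$c_j\in L$. By Lemma~\ref{lem:trace} and \eqref{eq:omega},
\[
\Tr\frac{x\varphi}{g'(x)}\;da+\Tr\frac{\varphi}{g'(x)}\;db=0,
\]
so both traces vanish. By Euler's formula, $\Tr(x^j/g'(x))$ is 0 for
$0\le j\le2$ and 1 for $j=3$. The second trace therefore gives $c_3=0$,
and then the first gives $c_2=0$.

Since $\varphi$ is algebraic over $\C(x)$, we have
$d\varphi\wedge\omega=0$. Also $dx\wedge\omega=0$. So
\[
(dc_0+x\,dc_1)\wedge(x\,da+db)=0 .
\]
Comparing the coefficients of $1$, $x$ and $x^2$ gives
\[
dc_0\wedge db=0,\qquad dc_0\wedge da+dc_1\wedge db=0,\qquad
dc_1\wedge da=0 .
\]
The outer equations say that $dc_0=\rho\,db$ and $dc_1=\rho'\,da$ for
some $\rho,\rho'\in L$. The middle one says that $\rho=\rho'$. Applying
$d$ gives $d\rho\wedge db=d\rho\wedge da=0$, so $d\rho=0$ and
$\rho\in\C$. Therefore $c_0=\rho b+\kappa_0$ and $c_1=\rho a+\kappa_1$
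with $\kappa_0,\kappa_1\in\C$, and
\[
\varphi=\kappa_0+\kappa_1x+\rho y .
\]
So the genus $\gamma$ of $K'$ is at most 3. The Riemann--Hurwitz formula
gives $2\gamma-2\ge4[K':K]$, whence $K'=K$.
\end{proof}

The calculation just made is an instance of the classical bound on the
number of abelian relations of a plane 4-web \cite{BB}. It used 1-forms.
The next one uses 2-forms.

\begin{theorem}
\label{thm:rigid}
Let $a,b\in L=\C(t_1,\ldots,t_m)$ be algebraically independent, and let
$x,L',K$ be as above. If $S,Y\in L'$ satisfy $1-S^4=(1-x^4)Y^2$, then
$S,Y\in K$.
\end{theorem}
\begin{proof}
If $Y=0$ then $S$ is constant, so assume $Y\neq0$. Let $M=L'(v)$ with
$v^2=1-x^4$. Then $\bigl((x,y,v),(S,vY)\bigr)$ is an $M$-point of
$\widetilde\crv\times E$. By \eqref{eq:forms}, the 2-form
$(x^j\omega/v)\wedge\omega_E$ is regular on this surface for
$0\le j\le3$. Its pull-back is $x^j\eta$, where
\[
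\eta=\frac{\omega\wedge dS}{(1-x^4)\,Y}
\]
is a form over $L'$. By Lemma~\ref{lem:trace},
\[
[M:L']\,\Tr_{L'/L}(x^j\eta)=\Tr_{M/L}(x^j\eta)=0\qquad(0\le j\le3).
\]
These four powers of $x$ span $L'$, so $\eta=0$. Thus $dx\wedge dS=0$,
which makes $S$, and then $Y$, algebraic over $\C(x)$.
Lemma~\ref{lem:closed} puts both in $K$.
\end{proof}

The field $K$ does not depend on $m$, or on how $a$ and $b$ were chosen.
Every solution therefore lives on one fixed curve, and so a Taylor
polynomial of fixed degree can recognize the solutions we want.

\subsection{Recovering the integers}
Now let $a,b\in\Loc_m$ vanish at the origin and be algebraically
independent over $\R$, and hence over $\C$. Put $B=\Loc_m[X]/(g)$, and
write $x$ for the class of $X$. By Lemma~\ref{lem:closed} we may regard
$B$ as a subring of $L'$.

\begin{lemma}
\label{lem:integer}
For $\lambda\in\R$, consider the equation
\begin{equation}
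\label{eq:lambda}
1-\bigl(s(\lambda,x)+x^{22}Z\bigr)^4=(1-x^4)Y^2,\qquad Y,Z\in B .
\end{equation}
\begin{enumerate}
\item[(a)] If it has a solution, then $3\lambda\in\Z$.
\item[(b)] If $\lambda$ is an odd integer, it has a solution whose
  coordinates in the basis $1,x,x^2,x^3$ lie in $\Rat(a,b)\cap\Loc_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $S=s(\lambda,x)+x^{22}Z$. By Theorem~\ref{thm:rigid}, $S$ and $Y$
lie in $K$, and hence so does $Z$.

We claim that $Z$ is regular at the point $o=(0,0)$ of $\crv$. At the
origin $g$ becomes $X^4$. So evaluation at the origin extends to a
homomorphism $\varepsilon$ from $B\otimes_\R\C\subset L'$ to $\C$, with
$\varepsilon(x)=\varepsilon(y)=0$. If $Z$ had a pole at $o$, we could
write $1/Z=f_1(x,y)/f_2(x,y)$ for polynomials with $f_1(o)=0$ and
$f_2(o)\neq0$. Applying $\varepsilon$ to $f_2=Zf_1$ gives a
contradiction.

Let $\tilde o$ be the point of $\widetilde\crv$ above $o$ with $v=1$. The
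function $x$ is a local parameter there, and the claim gives
\[
S\equiv\theta^{-1}(\lambda\,\theta(x)),\qquad\text{so}\qquad
\theta(S)\equiv\lambda\,\theta(x)\pmod{x^{22}} .
\]
In particular $S(\tilde o)=0$. After a change of sign we may assume that
$Y(\tilde o)=1$. The pair $(S,vY)$ defines a morphism
$w:\widetilde\crv\to E$, possibly constant. Near $\tilde o$,
\[
w^*\omega_E-\lambda\,\pi^*\omega_E
=d\bigl(\theta(S)-\lambda\,\theta(x)\bigr).
\]
The left side is regular on $\widetilde\crv$, and the right side vanishes
at $\tilde o$ to order at least 21. A non-zero regular form has only 20
zeros, so $w^*\omega_E=\lambda\,\pi^*\omega_E$.

Let $\Lambda$ be the period lattice of $\omega_E$. For a cycle $\delta$
on $E$ avoiding the branch points of $\pi$, the full preimage
$\pi^{-1}\delta$ is a cycle, and
\[
3\lambda\int_\delta\omega_E
=\lambda\int_{\pi^{-1}\delta}\pi^*\omega_E
=\int_{\pi^{-1}\delta}w^*\omega_E\ \in\Lambda .
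\]
So $3\lambda\Lambda\subset\Lambda$. Since $\lambda$ is real, applying
this to a primitive vector of $\Lambda$ gives $3\lambda\in\Z$.

(b) This is the classical multiplication of the lemniscatic sine. Make
$E$ an elliptic curve over $\Rat$ with origin $O=(0,1)$. The map
$(u,v)\mapsto(-u,v)$ fixes $O$ and negates $\omega_E$, so it is $[-1]$.
It also fixes $R=(0,-1)$, so $2R=O$. The map $\iota(u,v)=(u,-v)$ negates
$\omega_E$ and sends $O$ to $R$, so $\iota(P)=R-P$. For odd $\lambda$ we
have $\lambda R=R$, and therefore $[\lambda]$ commutes with $\iota$. This
means that
\[
[\lambda](u,v)=\bigl(S(u),\,vY(u)\bigr)\qquad\text{with }S,Y\in\Rat(u).
\]
Since $[\lambda]$ fixes $O$, both functions are regular at 0, with
$S(0)=0$ and $Y(0)=1$. From $[\lambda]^*\omega_E=\lambda\omega_E$ we get
$\theta(S)=\lambda\,\theta(u)$. So $S$ and $Y$ satisfy \eqref{eq:twist},
and $Z=(S-s(\lambda,u))/u^{22}$ is regular at 0 as well.

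It remains to substitute $x$ for $u$. Let $f\in\Rat[u]$ with $f(0)\neq0$.
The determinant of multiplication by $f(x)$ on $B$ lies in $\Rat[a,b]$,
and its value at the origin is $f(0)^4$. So $f(x)$ has an inverse in $B$
with coordinates in $\Rat(a,b)\cap\Loc_m$. Hence $Y(x)$ and $Z(x)$ are as
required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
A sum of squares of real rational functions vanishes only if each of them
does. So $\Phi=0$ says that every member of $\mathcal E$ vanishes.

Assume (i), and let $n$ be an integer zero of $D$. Write
$n_i=3\lambda_i+j_i$ with $\lambda_i$ odd and $0\le j_i\le5$. Take
$a=t_1$, $b=t_2$ and $\mu_i=\sqrt{1+\lambda_i^4}$, and take $Y_i,Z_i$
from Lemma~\ref{lem:integer}(b). This gives (ii), which clearly implies
(iii).

Assume (iii). The curve $\mu^2=1+\lambda^4$ has genus one, so its points
over $\R(t_1,\ldots,t_m)$ are constant. Thus $\lambda_i\in\R$. The
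vanishing of the remainder is equation \eqref{eq:lambda}, so
$3\lambda_i\in\Z$ by Lemma~\ref{lem:integer}(a). Also
$j_i\in\{0,\ldots,5\}$. So the numbers $3\lambda_i+j_i$ form an integer
zero of $D$.
\end{proof}

\subsection{From three levels to algebraic independence}
\begin{proof}[Proof of Theorem~\ref{thm:encode}]
Given a substitution, we write $a,b,c,e,z$ also for the substituted
terms. Let $A_1,A_2,A_3$ be the instances of $1/p=0$, $1/q=0$ and
$c\neq c$.

Suppose $D$ has an integer zero. Substitute $t_0$ for $e$, $t_1$ for $a$,
$t_2$ for $b$, and $1/t_2$ for $c$. For $z$, use the solution from
Theorem~\ref{thm:param}(ii), written with denominators that are non-zero
at the origin. Wherever all of these terms are defined, $p=t_0^2$ and
$q=t_0^2+t_1^2$, so the instance is proper. Evaluate at the origin under
the prefix $(\forall t_0,\exists t_1,\forall t_2)$. There $h$ is defined
and equal to zero. The atoms $A_1,A_2,A_3$ have levels $1,2,3$, so their
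values are true, false, true. The left side is false and the right side
is true, so the rule is unsound by Theorem~\ref{thm:context}.

Conversely, suppose the sides of a proper instance have different values
at some $Q,\alpha$. If $h$ were undefined at $\alpha$, the atoms $h\neq0$
and $h=0$ would have a common value, and $\Gamma[H]$ would have that
value whatever $H$ is. If $h$ were defined and non-zero, both sides would
be true. So $h$ is defined and zero. It follows that $a,b,e,z$ are all
defined at $\alpha$, and that $a(\alpha)=b(\alpha)=0$.

For the sides to differ, $A_1$ and $A_3$ must be true and $A_2$ false.
The atom $A_3$ can be true only by being undefined. Every variable of the
rule occurs in $p$, and $0\le p\le q$. So the domains of $A_1,A_2,A_3$
increase, and their levels satisfy $\ell_1\le\ell_2\le\ell_3<\infty$.
Since the values alternate,
\[
\ell_1<\ell_2<\ell_3 .
\]
The term $c$ has level $\ell_3$, and the other substituted terms are
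defined at $\alpha$. So all of them give rational functions on each of
the subspaces $\Pi_{\ell_1}\supset\Pi_{\ell_2}$, and those given by
$a,b,z$ are regular at $\alpha$. The levels now tell us the following.
\begin{itemize}
\item On $\Pi_{\ell_1}$, the function $p$ is zero and $q$ is not. So
  $\Phi(a,b,z)=0$, and $a$ is not the zero function.
\item On $\Pi_{\ell_2}$, the function $q$ is zero, so $a=0$ and $bc=1$.
  Thus $b$ is not the zero function. As $b(\alpha)=0$, it is
  non-constant.
\end{itemize}
Suppose $f(a,b)=0$ on $\Pi_{\ell_1}$ for a non-zero real polynomial $f$.
Since $a\neq0$ there, we may assume that $f$ is not divisible by its
first variable. Both $a$ and $b$ are regular at
$\alpha\in\Pi_{\ell_2}$, so the relation restricts to $f(0,b)=0$ on
$\Pi_{\ell_2}$. This is impossible for a non-constant $b$.

So $a$ and $b$ are algebraically independent on $\Pi_{\ell_1}$. Taking
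$\alpha$ as the origin of that space gives condition (iii) of
Theorem~\ref{thm:param}, and $D$ has an integer zero.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
For someone building a solver on the fair-SAT semantics, the results
divide simplification into two kinds. Some steps can be approved in
advance: the De Morgan identities, and replacing an atom by an equivalent
one with the same domain and the same variables. Any other step between
proper formulas can be checked when it is applied, using
Theorem~\ref{thm:context}. What cannot exist is a complete method for
approving rules in advance. A simple way around this is to run Brown's
translation first and simplify afterwards, when ordinary logic applies.

The results have limits. The rules produced by our reductions are large
and artificial, so they do not suggest that the rules of any actual
solver are hard to verify. One entry of the table in
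Section~\ref{sec:intro} also remains unsettled: soundness for arbitrary
terms when there is exactly one denominator. We used the second
denominator to force a two-dimensional parametrization, and
Theorem~\ref{thm:rigid} needs both dimensions. Without it, our
construction leads to the question of whether a real variety contains a
rational curve through a given point, about which 2-forms say nothing.

\end{document}
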